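# A SHORT CONVERGENCE PROOF FOR THE NONSTATIONARY STOCHASTIC PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Ermoliev and Gaivoronski (1982) that the stochastic projection method tracks the optimal value of a drifting convex problem with probability 1. The objective is convex and continuous on a convex compact set, and Lipschitz in a parameter from a compact set. The step-sizes tend to zero and have infinite sum, the bias vanishes, the drift is of smaller order than the step-size, and the unprojected steps have summable second moments. The proof consists of two substitutions in one inequality: the best recent iterate is nearly optimal, and the current iterate is close to it. The original moment conditions imply ours if the step-sizes are deterministic, or if the bound on the search directions is conditional. An example shows that the statement is false when random step-sizes are combined with a merely unconditional bound.

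## I. INTRODUCTION

When a system is optimized while its parameters are still being estimated, the objective function changes at every iteration. An algorithm then works at iteration $s$ with a function $\phi(x,u^s)$, where $u^s$ is the current estimate. Its iterates $x^s$ should follow the moving optimum over the feasible set $X$, in the sense that

$$\lim_{s\to\infty}\Big[\phi(x^s,u^s)-\min_{x\in X}\phi(x,u^s)\Big]=0 . \tag{1}$$

Ermoliev and Nurminski (1973) studied the case of a convergent sequence of objectives. The main convergence theorem of Ermoliev and Gaivoronski (1982, Theorem 2) establishes (1) for the stochastic projection method when the parameters move slowly but need not converge. Its proof first shows that the sets of ε-solutions are Lipschitz in $u$ for the Hausdorff distance. It then derives a recursion for the distance from $x^s$ to these sets. Finally, two arguments by contradiction show that this distance becomes small and stays small.

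The proof given here needs none of these steps. We sum the usual one-step inequality over a *window* of recent iterations, and select the *best iterate* of the window. Comparison with a minimizer shows that the best iterate is nearly optimal. Comparison with the best iterate itself shows that the method cannot have moved far from it since. The only tool beyond elementary analysis is the convergence of $L^2$-bounded martingales.

The ingredients have precedents. Windows with a prescribed sum of step-sizes are standard in stochastic approximation (Kushner and Clark 1978), and Besbes, Gur and Zeevi (2015) analyze drifting objectives block by block. Shamir and Zhang (2013) use earlier iterates as comparison points, and Zamani and Glineur (2023) use a moving comparison point. The closest argument known to us is that of Beretta, Cesari, Colomboni and Paudice (2026a, 2026b). For a fixed objective and a constant step-size, they split the error of the last iterate into the error of the best iterate and a remainder. They bound the remainder by Markov chain methods (stochastic case, dimension one) or by a geometric construction (deterministic case). Ou, Paudice and Wang (2026) obtain almost sure rates for a fixed objective through Moreau envelopes.

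These recent papers seek sharp rates and do not treat drift. We seek only the limit (1), and for this purpose the remainder can be bounded in one line, on each sample path. We are not aware of an earlier proof of the theorem along these lines.

Sections II and III contain the statement and the whole proof. Section IV compares the assumptions with the original ones. Sections V and VI are complements.

## II. GENERAL PROBLEM

Let $X\subset R^d$ be the feasible set and $U\subset R^q$ the set of parameters, and write

$$M=\max_{x,z\in X}\|x-z\|,\qquad \Phi(u)=\min_{x\in X}\phi(x,u).$$

Given $x^0\in X$ and a possibly random sequence $u^s\in U$, the method is

$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s),\qquad s=0,1,\ldots, \tag{2}$$

$$E\{\xi^s\mid \mathcal F_s\}=g^s+a^s . \tag{3}$$

Here $\pi_X$ is the Euclidean projection on $X$, $a^s$ is a *bias*, and $g^s$ is a *subgradient*:

$$\phi(x^s,u^s)-\phi(z,u^s)\le\langle g^s,x^s-z\rangle\qquad\text{for all } z\in X .$$

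The increasing σ-algebras $\mathcal F_s$ describe the history. The point $x^s$ and the *step-size* $\rho_s$ are $\mathcal F_s$-measurable. The direction $\xi^s$ is integrable and $\mathcal F_{s+1}$-measurable; Section IV shows that this last measurability requirement costs no generality.

## III. CONVERGENCE OF THE NONSTATIONARY PROCEDURE

**THEOREM 1.** *Assume that*

(a) *$X$ is convex and compact, $U$ is compact, $\phi(x,u)$ is convex and continuous in $x$, and*

$$|\phi(x,u)-\phi(x,v)|\le L\|u-v\|\qquad\text{for all } x\in X,\ u,v\in U;$$

(b) *$\|u^{s+1}-u^s\|\le\delta_s$, $\ \delta_s/\rho_s\to0$ and $\|a^s\|\to0$ with probability 1;*

(c) *$\rho_s>0$, $\ \rho_s\to0$ and $\sum_s\rho_s=\infty$ with probability 1, and $\sum_s E(\rho_s^2\|\xi^s\|^2)<\infty$.*

*Then (1) holds with probability 1.*

*Proof.* Put $e^s=\xi^s-E\{\xi^s\mid\mathcal F_s\}$, so that $\xi^s=g^s+a^s+e^s$. For $z\in X$ we have $\|x^{s+1}-z\|\le\|x^s-z-\rho_s\xi^s\|$. Squaring and using the subgradient inequality gives

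$$\|x^{s+1}-z\|^2+2\rho_s[\phi(x^s,u^s)-\phi(z,u^s)]\le\|x^s-z\|^2+2M\rho_s\|a^s\|+r_s(z), \tag{4}$$

where

$$r_s(z)=\rho_s^2\|\xi^s\|^2-2\langle\rho_se^s,x^s\rangle+2\langle\rho_se^s,z\rangle .$$

By (c), the series $\sum\rho_s^2\|\xi^s\|^2$ converges with probability 1. So do $\sum\rho_se^s$ and $\sum\langle\rho_se^s,x^s\rangle$: their partial sums are $L^2$-bounded martingales, because $E\|\rho_se^s\|^2\le E\|\rho_s\xi^s\|^2$ and $X$ is bounded. Hence $\sum r_s(z)$ converges *uniformly* in $z\in X$ with probability 1. Fix a sample path on which this holds, together with the almost sure conditions in (b) and (c).

Fix $T>0$. For large $n$, let $k=k(n)$ be the largest index with $\sum_{s=k}^{n-1}\rho_s\ge T$. This sum is at most $T+\rho_k$, and $k\to\infty$ as $n\to\infty$ because $\sum\rho_s=\infty$. The parameter is almost constant on the window $k\le s\le n$:

$$\max_{k\le s\le n}\|u^s-u^n\|\le\sum_{s=k}^{n-1}\delta_s\le(T+\rho_k)\sup_{s\ge k}\frac{\delta_s}{\rho_s}\to0 . \tag{5}$$

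Write $f_n=\phi(\cdot,u^n)$. Replace $u^s$ by $u^n$ in (4), at a cost of $4L\rho_s\|u^s-u^n\|$, and sum from $m$ to $n-1$. For all $k\le m\le n$ and all $z\in X$ we obtain

$$\|x^n-z\|^2+2\sum_{s=m}^{n-1}\rho_s[f_n(x^s)-f_n(z)]\le\|x^m-z\|^2+\eta_n , \tag{6}$$

where

$$\eta_n=(T+\rho_k)\max_{k\le s\le n}\big(4L\|u^s-u^n\|+2M\|a^s\|\big)+\sup_{k\le m\le n,\ z\in X}\Big|\sum_{s=m}^{n-1}r_s(z)\Big|\to0 .$$

Let $x^b$, $k\le b\le n$, be a point among $x^k,\ldots,x^n$ at which $f_n$ is smallest. Take $m=k$ in (6), with $z$ a minimizer of $f_n$ on $X$. This gives

$$f_n(x^b)-\Phi(u^n)\le\frac{M^2+\eta_n}{2T}. \tag{7}$$

Now take $m=b$ and $z=x^b$. Every term of the sum in (6) is nonnegative, so

$$\|x^n-x^b\|^2\le\eta_n . \tag{8}$$

By (a), $\phi$ is jointly continuous on the compact set $X\times U$, and therefore uniformly continuous. Thus (8) gives $f_n(x^n)-f_n(x^b)\to0$, and (7) yields

$$\limsup_{n\to\infty}\,[\phi(x^n,u^n)-\Phi(u^n)]\le\frac{M^2}{2T}.$$

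The bracket is nonnegative and $T$ is arbitrary, so (1) follows. ∎

The index $b$ is not a stopping time, and the function $f_n$ is not known during the window. Neither fact matters, because on the chosen path (6) holds for all $m$ and $z$ at once.

## IV. COMPARISON WITH THE ORIGINAL ASSUMPTIONS

Conditions (a) and (b), and the requirements $\rho_s>0$ and $\sum\rho_s=\infty$, are those of Ermoliev and Gaivoronski (1982). Two further points need comment.

*The history.* The original paper conditions on $x^0,\ldots,x^s$ only. Since the projection may lose information, $\xi^s$ need not then be $\mathcal F_{s+1}$-measurable. In that case replace $\xi^s$ by $\bar\xi^s=E\{\xi^s\mid\mathcal F_{s+1}\}$. Relation (2) is equivalent to $x^{s+1}\in X$ together with

$$\langle x^s-\rho_s\xi^s-x^{s+1},\,z-x^{s+1}\rangle\le0$$

for all $z$ in a countable dense subset of $X$. Conditioning on $\mathcal F_{s+1}$ shows that (2) holds for $\bar\xi^s$ with the same iterates. Relation (3) is preserved by the tower property, and (c) by Jensen's inequality. So Theorem 1 covers this case.

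*The moments.* The original conditions are printed as

$$\sum_s E\rho_s^2<\infty,\qquad E\|\xi^s\|^2<\text{Const}. \tag{9}$$

The first gives $\rho_s\to0$ with probability 1. Together they give $\sum E(\rho_s^2\|\xi^s\|^2)<\infty$ in each of the following cases:

(i) the step-sizes are deterministic;

(ii) the step-sizes depend on the history, and the second bound is understood as $E\{\|\xi^s\|^2\mid\mathcal F_s\}<\text{Const}$.

Theorem 1 therefore contains the original theorem under both readings. The remaining reading has history-dependent step-sizes and an unconditional bound. No proof can cover it, as the following example shows.

**EXAMPLE.** Let $X=[0,1]$, $\phi(x,u)=x$ and $x^0=0$, and let $u^s$ be constant. Write $t=s+3$. Given the history, choose $\rho_s$ and $\xi^s$ as follows.

- If $x^s=0$, let $\rho_s=1/t$. Let $\xi^s=-1$ with probability $1/t$, and $\xi^s=(t+1)/(t-1)$ otherwise. Then $x^{s+1}=1/t$ with probability $1/t$, and $x^{s+1}=0$ otherwise.
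- If $x^s>0$, let $\rho_s=t^{-1/2}$ and $\xi^s=1\pm2\sqrt t$ with equal probabilities. Then $x^{s+1}$ is $0$ or $1$ with equal probabilities.

In both cases $E\{\xi^s\mid\mathcal F_s\}=1$, so $a^s=0$. Also $\rho_s\ge1/t$, so $\sum\rho_s=\infty$. The probabilities $p_s=P\{x^s>0\}$ satisfy $p_{s+1}\le1/t+p_s/2$, and induction gives $p_s\le4/t$. Hence

$$E\rho_s^2\le\frac1{t^2}+\frac{p_s}{t}\le\frac5{t^2},\qquad E|\xi^s|^2\le4+p_s(1+4t)<22,$$

and (9) holds.

However, $P\{x^{s+2}=1\mid\mathcal F_s\}\ge1/(2t)$ in every state. The product of the numbers $1-1/(2t)$ over the even $s\ge N$ is zero for every $N$. Therefore $x^s=1$ infinitely often with probability 1, and (1) fails.

In this example $\sum\rho_s^2\|\xi^s\|^2$ diverges. The original proof deduces the convergence of this series from (9), so it too relies on a reading such as (i) or (ii).

## V. SIMULTANEOUS OPTIMIZATION AND ESTIMATION

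Suppose that $u^s$ estimates a true parameter $u_s^*\in U$. Condition (b) restricts the increments of the *estimates*, which may be noisy even when the true parameter is constant. The proof above only needs the true parameter to move slowly, and it does not need the Lipschitz condition.

**THEOREM 2.** *Assume that condition (c) of Theorem 1 holds, and that*

(a′) *$X$ is convex and compact, $U$ is compact, and $\phi$ is continuous on $X\times U$ and convex in $x$;*

(b′) *$\|u^s-u_s^*\|\to0$, $\ \|u_{s+1}^*-u_s^*\|/\rho_s\to0$ and $\|a^s\|\to0$ with probability 1.*

*Then $\phi(x^s,u_s^*)-\Phi(u_s^*)\to0$ with probability 1.*

*Proof.* In the proof of Theorem 1, replace (5) by

$$\max_{k\le s\le n}\|u^s-u^n\|\le2\sup_{s\ge k}\|u^s-u_s^*\|+(T+\rho_k)\sup_{s\ge k}\frac{\|u_{s+1}^*-u_s^*\|}{\rho_s}\to0 .$$

In $\eta_n$, replace $L\|u^s-u^n\|$ by $\max_{x\in X}|\phi(x,u^s)-\phi(x,u^n)|$. By uniform continuity we still have $\eta_n\to0$, and (1) follows as before. Uniform continuity also gives $\max_{x\in X}|\phi(x,u^s)-\phi(x,u_s^*)|\to0$, so $u^s$ may be replaced by $u_s^*$ in (1). ∎

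For a constant true parameter, any strongly consistent estimator with values in $U$ may thus be used, whatever its rate of convergence. This case is a limit extremal problem in the sense of Ermoliev and Nurminski (1973). Related coupled schemes are analyzed by Jiang and Shanbhag (2014).

## VI. THE SET OF ε-SOLUTIONS

For $\varepsilon>0$ let $X^\varepsilon(u)=\{x\in X\mid\phi(x,u)\le\Phi(u)+\varepsilon\}$. These sets played no part above. The property on which the original proof ends, that the distance from $x^s$ to $X^\varepsilon(u^s)$ tends to zero, follows from (1), since $x^s\in X^\varepsilon(u^s)$ for all large $s$.

The Lipschitz estimate of Ermoliev and Gaivoronski (1982, Theorem 1) is of independent interest; see Attouch and Wets (1987) for a more general theory. For completeness we recall a standard argument for it, for which we claim no novelty.

Assume (a), put $\Delta=2L\|u-v\|$, and let $x\in X^\varepsilon(v)$. Then $\phi(x,u)\le\Phi(u)+\varepsilon+\Delta$. Let $x(u)$ minimize $\phi(\cdot,u)$. By convexity, the point

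$$y=\frac{\varepsilon x+\Delta\,x(u)}{\varepsilon+\Delta}$$

lies in $X^\varepsilon(u)$, and $\|x-y\|\le M\Delta/\varepsilon$. Exchanging $u$ and $v$ shows that the Hausdorff distance between $X^\varepsilon(u)$ and $X^\varepsilon(v)$ is at most $(2ML/\varepsilon)\|u-v\|$.
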